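# Exact Rates for Tapered Transformation-Kernel Estimators of Copula Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wen and Wu (2020) multiply the probit transformation-kernel estimator of a bivariate copula density by a log-quadratic taper and find that it converges faster at Gaussian copulas. We determine how far this device can be taken, for each fixed copula in any dimension $d\ge2$. The kernel is either Gaussian, with an unrestricted bandwidth matrix, or a compactly supported spherical density, with a bounded bandwidth matrix. Let $k$ be the non-Gaussian dimension of the normal scores and $m$ the order of the kernel's first nonzero cumulant beyond the second. Unless copula and kernel are both Gaussian, the integrated absolute error is at least of order $n^{-\alpha}$, where $1/\alpha=2+k/2+(d-k)/m$. This holds for every copula density, even if bandwidth and taper are chosen using both the sample and the truth. If the transformed density has two integrable derivatives, an explicit rank-based rule attains the rate. With the Gaussian kernel, $\alpha=1/3$ for every non-Gaussian bivariate copula and for certain regime-switching copulas in all dimensions, while Gaussian copulas are estimated at the parametric rate.

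JEL Classification: C13; C14

Keywords: *copula density; kernel estimation; lower bound; tapering; non-Gaussian components*

## 1 Introduction

The copula of a random vector with continuous margins is the joint law of its probability integral transforms. Its density lives on the unit cube and is often unbounded, and both features are troublesome for kernel smoothing. A common remedy is to convert the ranks to normal scores, smooth on that scale and transform back (Charpentier et al., 2006; Geenens et al., 2017).

Wen and Wu (2020) improve this estimator by multiplying it by the exponential of a quadratic form in the normal scores. For bivariate copulas, this taper lowers the constant in an asymptotic mean integrated squared error of order $n^{-2/3}$. For Gaussian copulas it lowers the order to $n^{-4/5}$. Their analysis expands around a small bandwidth and a small taper, under smoothness conditions. It leaves open which other copulas admit a faster rate, and what the best rate is.

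The taper belongs to a line of hybrid density estimators. Efron and Tibshirani (1996) pass an exponential family through a kernel estimate, which gives the same algebraic form. Hjort and Glad (1995) correct a parametric start, and Jones (1993) shows that bandwidths need not shrink when the truth suits the estimator. Full bandwidth matrices can exploit low-dimensional structure in regression and conditional density estimation (Conn and Li, 2019; Moriyama, 2026). For copulas, Nagler and Czado (2016) obtain dimension-free rates under a simplified vine assumption, and Chen and van Leeuwen (2026) reduce dimension through the covariance of the copula score.

The closest lower bounds concern the ordinary kernel estimator. Devroye and Penrod (1984) show that its expected $L^1$ error, with a nonnegative kernel, is at least of order $n^{-2/5}$ for every univariate density; see also Devroye (1988). These results do not cover a taper, which can cancel the bias entirely. We know of no earlier lower bound of this kind for the tapered estimator.

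This study gives such a bound, together with a rule that attains it for twice differentiable transformed densities. Three findings follow. First, in two dimensions no tuning gives a faster rate at any non-Gaussian copula. Second, in higher dimensions some non-Gaussian copulas do admit a faster rate, and we identify them. Third, the rate depends on the cumulants of the kernel. At a bivariate Gaussian copula, the best absolute error is of order $n^{-2/5}$ for the Epanechnikov kernel with bounded bandwidth, whereas the Gaussian kernel achieves $n^{-1/2}$.

Section 2 defines the estimator and the two indices that govern its rate. Section 3 gives the lower bound, and Section 4 the rule that attains it. Section 5 treats Gaussian copulas and their mixtures, and Section 6 concludes. Assumptions and proofs are in the appendices.

## 2 Estimator

### 2.1 Preliminaries

Consider an i.i.d. sample of size $n$ in $\mathbb R^d$ with continuous margins and copula density $c$. Let $U_i$ be the probability integral transforms and $\hat U_i$ the vectors of ranks divided by $n+1$. Applying the normal quantile function to each coordinate, put
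$$S_i=\Phi^{-1}(U_i),\qquad \hat S_i=\Phi^{-1}(\hat U_i).$$
Write $\phi_\Sigma$ for the $N(0,\Sigma)$ density and $\phi$ for the standard normal density in the dimension of its argument. Then $S_i$ has density $g(s)=c(\Phi(s))\phi(s)$. Its covariance matrix $\Sigma$ is nonsingular.

Let $K$ be a kernel as in Assumption 2, let $W\sim K$, and let $K_H$ be the density, or law, of $H^{1/2}W$. Let $\mathcal Q$ be the space of polynomials of degree at most two. For a bandwidth matrix $H$ and $q\in\mathcal Q$, the tapered estimator is
$$\hat g_{H,q}(s)=\frac{e^{q(s)}}n\sum_{i=1}^nK_H(s-\hat S_i),\qquad \hat c_{H,q}(u)=\frac{\hat g_{H,q}(\Phi^{-1}(u))}{\phi(\Phi^{-1}(u))}.\tag{2.1}$$
The constant term of $q$ can absorb any normalization. The estimators of Wen and Wu have $d=2$, a Gaussian kernel, equal diagonal entries in $H$, and
$$q(s)=-\theta_1(s_1^2+s_2^2)-\theta_2s_1s_2+\text{constant}.$$

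We use the two losses
$$\mathrm{IAE}=\int|\hat c-c|=\int|\hat g-g|,\qquad \mathrm{ISE}_w=\int(\hat g-g)^2.$$
The expectation of the second is the weighted MISE of Wen and Wu.

### 2.2 Non-Gaussian dimension and cumulant order

For a probability density $\pi$, define the linear space of its Gaussian directions,
$$G(\pi)=\{v:\ v^\top\nabla\pi=\ell\,\pi\text{ for some affine function }\ell\}.$$
Derivatives are taken in the sense of distributions. The *non-Gaussian dimension* of the copula is $k=d-\dim G(g)$. This is the signal dimension of non-Gaussian component analysis (Blanchard et al., 2006), applied to the normal scores.

**Proposition 1.** *Under Assumption 1, there is an orthogonal matrix $O$ such that $Z_i=O\Sigma^{-1/2}S_i$ has density*
$$p(x,y)=\phi(x)f(y),\qquad x\in\mathbb R^{d-k},\ y\in\mathbb R^k,\tag{2.2}$$
*with $G(p)=\mathbb R^{d-k}\times\{0\}$ and $G(f)=\{0\}$. The copula is Gaussian if and only if $k=0$. The value $k=1$ is impossible.*

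The *cumulant order* $m$ of the kernel is the least $j\ge3$ for which the $j$th cumulant of $W_1$ is nonzero. By symmetry it is even. The Gaussian kernel has $m=\infty$, and every compactly supported kernel has $m<\infty$. The spherical Epanechnikov kernel has $m=4$.

## 3 Asymptotic lower bound

Define $r=r_n=n^{-\alpha}$, where
$$\frac1\alpha=2+\frac k2+\frac{d-k}m,\tag{3.1}$$
and set
$$h=r^{1/2},\qquad b=r^{1/m},\qquad N=h^{-k}b^{-(d-k)}=nr^2.\tag{3.2}$$
Here $1/\infty=0$, so $b=1$ for the Gaussian kernel.

To interpret these quantities, smooth (2.2) with bandwidth $h$ in $y$ and $b$ in $x$. Up to an error of order $b^m$, smoothing in $x$ only inflates a normal variance, and a taper can undo that. The bias is then of order $h^2+b^m$, the second term being absent for the Gaussian kernel. The stochastic error is of order $(N/n)^{1/2}$. The choice (3.2) balances these terms. Our main result is that no other choice does better.

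**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that the copula and the kernel are not both Gaussian. There are a constant $a>0$ and a compact set $\mathcal I_0\subset(0,1)^d$ such that*
$$\mathbb P\left\{\inf_{H\in\mathcal H,\ q\in\mathcal Q}\int_{\mathcal I_0}|\hat c_{H,q}-c|\ \ge\ a\,n^{-\alpha}\right\}\longrightarrow1.$$

**Remark 1.** The infimum is inside the probability, so the theorem covers plug-in rules, cross validation and oracle choices alike. By the Cauchy–Schwarz inequality, the weighted and unweighted integrated squared errors of any such rule are at least of order $n^{-2\alpha}$, in probability and hence in mean.

**Remark 2.** Some restriction at Gaussian copulas is needed. If $H=tI$ with $t\to\infty$, a suitably scaled $\hat g_{H,q}$ tends to the taper itself, which an oracle could set equal to $g$. This explains both the excluded case and the bound on $H$ for compactly supported kernels.

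The proof rests on a rigidity property: a quadratic taper can undo smoothing, exactly or to first order, only along $G(g)$. A compactness argument turns this into a lower bound on the bias that is uniform over all bandwidth matrices, including nearly singular ones. To pass from fixed to data-dependent parameters we use concentration of the $L^1$ error, an idea due to Devroye (1991). The ranks need separate care, since for $d=2$ the elementary bound on their effect is as large as the error being bounded.

## 4 Smoothing parameter selection

We estimate the Gaussian directions through Stein's identity, following Blanchard et al. (2006); see Sasaki et al. (2016) for root-$n$ recovery from directly observed data. Put
$$\hat\Sigma=\frac1n\sum_i\hat S_i\hat S_i^\top,\qquad \hat Y_i=\hat\Sigma^{-1/2}\hat S_i,\qquad \Delta_{ij}=\hat Y_i-\hat Y_j.$$
Form the following matrix version of the kernel Stein discrepancy of Liu et al. (2016):
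$$\hat M=\frac1{n^2}\sum_{i,j}\left(I+\hat Y_i\hat Y_j^\top-2\Delta_{ij}\Delta_{ij}^\top\right)e^{-|\Delta_{ij}|^2/2}.$$

Let $\hat P$ be the projection onto the eigenvectors of $\hat M$ whose eigenvalues exceed $n^{-1/4}$, and let $\hat k$ be its rank. Compute $\hat h$ and $\hat b$ from (3.1)–(3.2) with $\hat k$ in place of $k$. Our rule is
$$\hat H=\hat\Sigma^{1/2}\{\hat h^2\hat P+\hat b^2(I-\hat P)\}\hat\Sigma^{1/2},\qquad
\hat q(s)=-\frac{\hat b^2\,|(I-\hat P)\hat\Sigma^{-1/2}s|^2}{2(1+\hat b^2)}+\text{constant},\tag{4.1}$$
where the constant makes the estimate integrate to one.

**Theorem 2.** *Under Assumptions 1–3, $\mathbb P(\hat k=k)\to1$ and*
$$\int_{(0,1)^d}|\hat c_{\hat H,\hat q}-c|=O_p(n^{-\alpha}).$$

Outside the case excluded from Theorem 1, $n^{-\alpha}$ is therefore the exact order of the smallest attainable IAE under Assumptions 1–3.

**Remark 3.** If $d=2$, then with probability tending to one $\hat P$ is $0$ or $I$. The diagonal entries of $\hat\Sigma$ are equal, so (4.1) then has the form of bandwidth matrix and taper used by Wen and Wu.

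## 5 Higher order improvement for Gaussian copulas and their mixtures

The table lists $n^{-\alpha}$ in the main cases. The starred entry is an upper bound only.

| Copula | Gaussian kernel | Epanechnikov kernel |
|---|---|---|
| $k=0$ (Gaussian) | $n^{-1/2}$ (*) | $n^{-4/(d+8)}$ |
| $k=2$ | $n^{-1/3}$ | $n^{-4/(d+10)}$ |
| $2\le k\le d$ | $n^{-2/(k+4)}$ | $n^{-4/(d+k+8)}$ |
| $k=d$ | $n^{-2/(d+4)}$ | $n^{-2/(d+4)}$ |

The exponent exceeds the usual $2/(d+4)$ exactly when $k<d$. Since $k\ne1$, every non-Gaussian bivariate copula density falls in the last row. This includes Student copulas with any finite degrees of freedom. For a fixed bivariate near-Gaussian copula, tapering can improve the constant but cannot beat the usual rate.

At a Gaussian copula, on the other hand, the bandwidth need not shrink.

**Proposition 2.** *Suppose that Assumption 1 holds and that the copula and the kernel are Gaussian. Fix any positive definite $H$ and take $e^{\hat q}\propto\phi_{\hat\Sigma}/\phi_{\hat\Sigma+H}$, normalized so that the estimate integrates to one. Then $\mathrm{ISE}_w=O_p(n^{-1})$.*

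For $d=2$, correlation $\rho$ and $H=h^2I$, the population version of this taper has
$$\theta_1=\frac{\lambda_++\lambda_-}4,\qquad\theta_2=\frac{\lambda_+-\lambda_-}2,\qquad\lambda_\pm=\frac{h^2}{(1\pm\rho)(1\pm\rho+h^2)}.$$
Equation (5.1) of Wen and Wu is the leading term of this formula in $h^2$. Their bias of order $h^4$, and hence their rate $n^{-4/5}$, comes from that truncation.

The intermediate values of $k$ arise in regime-switching models.

**Proposition 3.** *A mixture, with positive weights, of two Gaussian copulas with nonsingular correlation matrices $\Sigma_1$ and $\Sigma_2$ satisfies Assumption 3 and has $k=\operatorname{rank}(\Sigma_1-\Sigma_2)$. Every $k\in\{0,2,3,\dots,d\}$ occurs in this way.*

Suppose, for example, that the two regimes differ only in the correlations between one asset and all the others. Then $k=2$, and the Gaussian-kernel estimator has exact rate $n^{-1/3}$ for any fixed number of assets.

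## 6 Concluding remarks

The best rate of the tapered estimator is set by the non-Gaussian dimension of the copula and the cumulant order of the kernel. Our results are asymptotic and concern a fixed copula. The constants are not uniform near copulas of lower non-Gaussian dimension, and (4.1) has not been tuned for finite samples.

Theorem 1 applies to the family (2.1). It does not cover a subsequent renormalization of the margins, or the local log-quadratic estimator of Geenens et al. (2017), whose correction varies with the point of estimation. Whether renormalizing the margins creates further copulas with a faster rate is left open.

# Appendices

## A Assumptions

**Assumption 1.** *The observations are i.i.d. in $\mathbb R^d$, with $d\ge2$ fixed. Their margins are continuous and their copula has a density.*

**Assumption 2.** *One of the following holds.*

- *$K=\phi$, and $\mathcal H$ is the set of all positive definite matrices.*
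- *$K$ is a compactly supported, Lipschitz, spherically symmetric probability density with identity covariance and $K(0)>0$, and $\mathcal H$ is the set of positive definite matrices with norm at most a fixed constant.*

**Assumption 3.** *The weak derivatives of $g$ of orders one and two are integrable functions.*

Assumption 3 is used only for Theorem 2. It allows $c$ to be unbounded.

## B Proofs

The letters $a$ and $C$ denote positive constants that may change from line to line. They may depend on $c$, $K$ and $\mathcal H$, but not on $n$. Matrices carry the operator norm, $\mathcal Q$ carries any fixed norm, and $H:\nabla^2=\sum H_{ij}\partial_i\partial_j$.

Put $\delta=h$ if $k\ge2$ and $\delta=b$ if $k=0$. Since $d\ge2$ and $k\ne1$, we have $N\ge\delta^{-2}$, that is,
$$n^{-1/2}\le r\delta.\tag{B.1}$$

### B.1 Proofs of Propositions 1 and 3

*Proof of Proposition 1.* The space $G$ is equivariant under invertible linear maps, so we can choose $O$ with $G(p)=\mathbb R^{d-k}\times\{0\}$. For a density $\pi$ with mean zero and identity covariance, testing $v^\top\nabla\pi=\ell\pi$ against cutoffs of $1$ and $z$ gives
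$$v\in G(\pi)\iff v^\top\nabla\pi+(v^\top z)\pi=0.\tag{B.2}$$
Hence $p/\phi(x)$ does not depend on $x$, which is (2.2). If $v\in G(f)$, then $(0,v)\in G(p)$, so $v=0$. The statement about $k=0$ follows.

If $k=1$, some coordinate of $S$ is a nonzero multiple of $Z_y$ plus an independent normal variable. That coordinate is normal, so dividing characteristic functions shows that $Z_y$ is normal. This contradicts $G(f)=\{0\}$. ∎

*Proof of Proposition 3.* Here $g=w_1\phi_{\Sigma_1}+w_2\phi_{\Sigma_2}$, which satisfies Assumption 3. We may suppose $\Sigma_1\ne\Sigma_2$. The equation $v^\top\nabla g=\ell g$ reads
$$\sum_{j=1}^2w_j\{\ell(s)+v^\top\Sigma_j^{-1}s\}\phi_{\Sigma_j}(s)=0.$$
The ratio $\phi_{\Sigma_1}/\phi_{\Sigma_2}$ is not a rational function, so both braces vanish. Thus $G(g)=\ker(\Sigma_1^{-1}-\Sigma_2^{-1})$, whose codimension is $\operatorname{rank}(\Sigma_1-\Sigma_2)$. To obtain a given $k\ge2$, take $\Sigma_1=I$, and let $\Sigma_2$ have correlation $1/2$ among the first $k$ coordinates and zero elsewhere. ∎

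### B.2 Normal scores

**Lemma 1.** *(i) $\mathbb E\,n^{-1}\sum_i|\hat S_i-S_i|^{3/2}\le Cn^{-3/4}$.*

*(ii) For each $\eta>0$ there is a finite set $\mathcal W$ of bounded measurable maps $\mathbb R^d\to\mathbb R^d$, not depending on $n$, such that for large $n$, with probability at least $1-\eta$,*
$$\min_{w\in\mathcal W}\frac1n\sum_i|\hat S_i-S_i-n^{-1/2}w(S_i)|\le\eta n^{-1/2}.$$

*Proof.* It suffices to treat one coordinate. Since $\phi(\Phi^{-1}(u))\ge a\,u(1-u)$, the function $\Phi^{-1}$ is Lipschitz in $\log\{u/(1-u)\}$. The logit of the $i$th uniform order statistic is distributed as $\log\Gamma_i-\log\Gamma'_{n+1-i}$, for independent gamma variables with the indicated shapes. Also $\mathbb E\log^2(\Gamma_i/i)\le C/i$. Therefore
$$\mathbb E\left|S_{(i)}-\Phi^{-1}\Big(\frac i{n+1}\Big)\right|^2\le\frac C{\min(i,n+1-i)}.$$
Raising this to the power $3/4$ and averaging over $i$ proves (i).

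For (ii), let $F_n$ be the empirical distribution function of the $S_i$. Then $\sqrt n(\hat S_i-S_i)=w_n(S_i)$, where
$$w_n(s)=\sqrt n\,[\Phi^{-1}\{nF_n(s)/(n+1)\}-s].$$
By (i) and Hölder's inequality,
$$\mathbb E\,n^{-1}\sum_i|w_n(S_i)|\mathbf 1\{|S_i|>t\}\le C\,\mathbb P(|S_1|>t)^{1/3},$$
which is small for large $t$. On $[-t,t]$, Donsker's theorem and the delta method show that $w_n$ converges weakly, in the uniform norm, to a continuous process. By tightness, with probability close to one it is uniformly close to one of finitely many continuous functions. Extend these functions by zero. ∎

### B.3 Rigidity

The next lemma adapts classical Perron–Frobenius and ground state arguments.

**Lemma 2.** *Let $u\ge0$ be integrable and nonzero on $\mathbb R^l$, let $q$ have degree at most two, and let $\kappa$ be the $l$-dimensional marginal of $K$. Suppose that*
$$\text{(a)}\ \ \Delta u+qu=0\qquad\text{or}\qquad\text{(b)}\ \ u=e^q(\kappa*u).$$
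*Then $q$ is strictly concave, and $u$ is a multiple of $u_0(\cdot-t_0)$, where $t_0$ maximizes $q$ and the density $u_0$ depends on $q$ only through its Hessian. In case (a), and in case (b) with the Gaussian kernel, $u_0$ is normal. In case (b) with a compactly supported kernel, $\int_{|t|\ge s}u_0\le Ce^{-as^3}$.*

*Proof.* (a) By elliptic regularity and the strong maximum principle, $u$ is smooth and positive. For smooth compactly supported $\chi$,
$$\int q\chi^2=\int\left(2\chi\nabla\chi^\top\frac{\nabla u}u-\chi^2\frac{|\nabla u|^2}{u^2}\right)\le\int|\nabla\chi|^2.$$
Translating an even $\chi$ shows that $q$ is bounded above. After a rigid motion, therefore, $q=\lambda-\sum_{i\le l'}\omega_i^2t_i^2$ with all $\omega_i>0$.

Let $e_0$ be the Gaussian ground state of $-\Delta+\sum_{i\le l'}\omega_i^2t_i^2$ on $\mathbb R^{l'}$, with eigenvalue $\lambda_0$. If $l'=0$, take $e_0=1$ and $\lambda_0=0$. Suppose $l'<l$. Integrating $e_0u$ over the first $l'$ variables gives a positive integrable solution of $\Delta v=(\lambda_0-\lambda)v$. Its Fourier transform is continuous and vanishes off a sphere, so $v=0$, a contradiction. Thus $l'=l$. Testing against $e_0$ gives $\lambda=\lambda_0$. Testing against the other Hermite eigenfunctions shows that their coefficients in $u$ vanish. Hence $u\propto e_0$.

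(b) The function $\kappa$ is bounded, continuous, even and positive near zero. Every nonnegative integrable solution thus has a continuous version whose zero set is open. Such a solution is everywhere positive or identically zero.

For any ball $Q$ of a fixed small radius, the equation gives $\int_Qu\ge a\int_Qe^q\int_Qu$. So $\int_Qe^q\le1/a$, and Jensen's inequality shows that $q$ is bounded above.

Let $u'$ be a nonzero, nonnegative, integrable solution with $q+\lambda$ in place of $q$. The identity $\int u(\kappa*u')=\int u'(\kappa*u)$ forces $\lambda=0$. Put $v=|u-\beta u'|$, with $\beta$ chosen so that $v(0)=0$. Then $\kappa*v\ge e^{-q}v$, while
$$\int u\,(\kappa*v-e^{-q}v)=\int v\,(\kappa*u-e^{-q}u)=0.$$
So $v$ is a solution with a zero, and $u=\beta u'$.

If $q$ were not strictly concave, it would be invariant under translation along some line. By this uniqueness $u$ would be invariant too, contradicting integrability. Uniqueness also shows that $u_0$ depends only on the Hessian $-\Omega$ of $q$.

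For the Gaussian kernel, $u_0=\phi_\Gamma$ with $\Gamma(I+\Gamma)=\Omega^{-1}$. If $\kappa$ is supported in a ball of radius $s_0$, then $\tau(s)=\int_{|t|\ge s}u_0$ satisfies $\tau(s)\le Ce^{-as^2}\tau(s-s_0)$. Iterating $\lfloor s/(2s_0)\rfloor$ times gives the tail bound. ∎

**Lemma 3.** *Let $H\ne0$ be positive semidefinite and let $q$ have degree at most two.*

*(i) If a density $\pi$ satisfies $H:\nabla^2\pi+q\pi=0$ or $\pi=e^q(\phi_H*\pi)$, then $\operatorname{range}H\subset G(\pi)$.*

*(ii) If $K$ is compactly supported, the density $p$ in (2.2) cannot satisfy $p=e^q(K_H*p)$.*

*Proof.* In (ii), write $\pi=p$. Choose linear coordinates $(t,t')$ in which $H=\operatorname{diag}(I_l,0)$. Spherical symmetry ensures that the convolution equations keep their form. For almost every $t'$, the section $\pi(\cdot,t')$ is integrable and satisfies an equation of Lemma 2. In the differential case, this follows by testing against a countable dense family of functions of $t$.

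The Hessian of $q(\cdot,t')$ does not depend on $t'$, and the maximizer $t_0(t')$ is affine. Consequently
$$\pi(t,t')=\pi_0(t')\,u_0(t-t_0(t')).$$
When $u_0$ is normal, this proves (i).

In (ii), $V=t-t_0(t')$ has density $u_0$ and is independent of $t'$. The vector $S$ is an invertible affine function of $(V,t')$. Hence some coordinate of $S$ is the sum of $v^\top V$, with $v\ne0$, and an independent variable. Cramér's theorem states that independent summands of a normal variable are normal, possibly degenerate. Since $v^\top V$ has a density, it is a nondegenerate normal variable. This contradicts the tail bound in Lemma 2. ∎

### B.4 A uniform lower bound on the bias

We now work in the coordinates $z=(x,y)$ of (2.2). This linear change preserves the family (2.1), the $L^1$ distance and the boundedness of $\mathcal H$. Let $P$ be the projection onto $y$.

Put $B=H(I+H)^{-1}$, and let $\mathcal B$ be the resulting bounded set of matrices. Absorbing a constant into $q$, define
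$$T_{B,q}\mu=e^q\det(I+H)^{1/2}K_H*\mu.$$
Then $\int\psi\,T_{B,q}\mu=\int A_B(e^q\psi)\,d\mu$, where
$$A_B\psi(z)=\det(I+H)^{1/2}\,\mathbb E\psi(z+H^{1/2}W).\tag{B.3}$$
For the Gaussian kernel, completing the square gives, with $\psi^\sharp(z)=e^{|z|^2/2}\psi(z)$,
$$A_B\psi(z)=e^{-z^\top(I-B)z/2}\,\mathbb E\psi^\sharp\big((I-B)z+B^{1/2}W\big).\tag{B.4}$$
These formulas define $A_B$ on the closure of $\mathcal B$ for both types of kernel.

Suppose $\psi$ is supported in a fixed ball, $|\psi|\le1$, and $\operatorname{Lip}\psi\le\Lambda$ with $\Lambda\ge1$. Then
$$|A_B\psi|\le C,\qquad\operatorname{Lip}(A_B\psi)\le C\Lambda,\qquad|A_B\psi(z)-A_{B'}\psi(z)|\le C\Lambda(1+|z|^2)\|B-B'\|^{1/2}.\tag{B.5}$$
The first and third bounds follow from (B.3), (B.4) and the $1/2$-Hölder continuity of the matrix square root. The second follows from the first, because $A_B$ commutes with translations.

It follows that if $B_j\to B$ and $\mu_j\to p$ weakly, then $T_{B_j,0}\mu_j$ converges vaguely to a measure $\nu_B$. To describe it, write $z=(z',z'')$ with $z''\in\ker(I-B)$ and $z'$ orthogonal to that space. The component $z''$ is absent for compactly supported kernels. By (B.3) and (B.4),
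$$\nu_B(z)\propto(K_{H'}*\bar p)(z'),\tag{B.6}$$
where $\bar p$ is the marginal density of $z'$ and $H'=B(I-B)^{-1}$ on that subspace. In particular, the support of $\nu_B$ contains that of $p$.

Define the seminorms
$$\|u\|_{\varrho,\Lambda}=\sup\Big\{\Big|\int\psi u\Big|:\ \operatorname{supp}\psi\subset\{|z|\le\varrho\},\ |\psi|\le1,\ \operatorname{Lip}\psi\le\Lambda\Big\}.$$
Put $\varepsilon(B)=\|PB\|+\|B\|^{m/2}$, omitting the second term when $m=\infty$.

**Lemma 4.** *There are positive constants $\varrho,a_0,C_0$ such that the following hold for all $B\in\mathcal B$ and $q\in\mathcal Q$.*

*(i) If a probability measure $\mu$ is within Prokhorov distance $a_0$ of $p$, and $\|T_{B,q}\mu-p\|_{\varrho,1}\le a_0$, then $\|q\|\le C_0$.*

*(ii) $\|T_{B,q}\,p-p\|_{\varrho,1}\ge a_0\,\varepsilon(B)$.*

*Proof.* Both statements persist when $\varrho$ is increased or $a_0$ decreased. We pass to subsequences freely.

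(i) If this fails, there are $\mu_j\to p$, $B_j\to B$ and $\|q_j\|\to\infty$ with $T_{B_j,q_j}\mu_j\to p$ vaguely. Let $q_j/\|q_j\|\to\bar q\ne0$. On the open set $\{\bar q<0\}$, $e^{q_j}\to0$ locally uniformly, so $p$ has no mass there. On $\{\bar q>0\}$, $e^{q_j}\to\infty$ locally uniformly, so $\nu_B$ has no mass there, and neither has $p$. Since $\{\bar q=0\}$ is a null set, this is impossible.

(ii) If this fails, there are $B_j\to B$ and $q_j$ such that, with $\varepsilon_j=\varepsilon(B_j)\in(0,2]$,
$$\|T_{B_j,q_j}p-p\|_{j,1}<\varepsilon_j/j.\tag{B.7}$$
By (i) we may assume $q_j\to q$. Then $p=e^q\nu_B$.

*Step 1: $\varepsilon_j\to0$.* For a compactly supported kernel, Lemma 3(ii) gives $B=0$. For the Gaussian kernel, (B.6) shows that $\ker(I-B)\subset G(p)$. By (B.2), $p=\bar p(z')\phi(z'')$. Fixing $z''$ gives $\bar p=e^{q'}(\phi_{H'}*\bar p)$ for a quadratic $q'$. By Lemma 3(i), $\operatorname{range}H'\subset G(\bar p)\subset G(p)$. Hence $PB=0$.

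*Step 2: linearization.* Writing $H=H_j$ in blocks, put
$$L_j=H_{yx}(I+H_{xx})^{-1},\qquad D_j=H_{yy}-L_jH_{xy}\succeq0.$$
Block inversion of $I+H$ shows that the $y$-rows of $B_j$ are $(I+D_j)^{-1}(L_j,D_j)$. Thus $D_j\to0$ and $\|(L_j,D_j)\|=(1+o(1))\|PB_j\|$. We may assume that
$$(L_j,D_j)/\varepsilon_j\to(L,D),\qquad\text{and, if }m<\infty,\qquad H_j/\varepsilon_j^{2/m}\to J.$$
When $m<\infty$, we have $\|PH_j\|=O(\varepsilon_j)$, so $J$ has only an $xx$-block. When $m=\infty$, set $J=0$ and omit the terms in $J$ below. The definition of $\varepsilon_j$ ensures that $(L,D,J)\ne0$.

Gaussian conditioning gives the exact identity
$$\det(I+H_j)^{1/2}\phi_{H_j}*p=e^{s_j}p_j.$$
Here $p_j$ is the density of $(Z_x,\ Z_y+L_jZ_x+D_j^{1/2}\xi)$, with $\xi$ an independent standard normal vector, and
$$2s_j=\log\det(I+D_j)+x^\top\{I-(I+H_{xx})^{-1}\}x.$$
The $s_j$ are bounded in $\mathcal Q$, and tend to zero if $m<\infty$.

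Taylor expansion of a test function gives, in the sense of distributions,
$$\frac{p_j-p}{\varepsilon_j}\to\tfrac12D:\nabla_y^2p-(Lx)^\top\nabla_yp.$$
If $m<\infty$, the moments of $K$ and $\phi$ agree below order $m$. Spherical symmetry and another Taylor expansion then give
$$\frac{K_{H_j}*p-\phi_{H_j}*p}{\varepsilon_j}\to\gamma\,(J:\nabla^2)^{m/2}p,$$
where $m!\,\gamma\ne0$ is the $m$th cumulant of $W_1$. Let $R$ be the sum of these limits and put $\tilde q_j=q_j+s_j$. We have shown that
$$T_{B_j,q_j}p=e^{\tilde q_j}(p+\varepsilon_jR_j),\qquad R_j\to R.$$

Any limit $\tilde q$ of the $\tilde q_j$ satisfies $e^{\tilde q}p=p$, so $\tilde q_j\to0$. By (B.7),
$$(e^{\tilde q_j}-1)p/\varepsilon_j\to-R.$$
If $\|\tilde q_j\|/\varepsilon_j$ were unbounded, dividing by it would give $\bar qp=0$ for a nonzero polynomial $\bar q$, which is impossible. So $\tilde q_j/\varepsilon_j\to q^*\in\mathcal Q$, and $R+q^*p=0$.

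*Step 3: contradiction.* Dividing the last equation by $\phi(x)$ yields
$$\tfrac12D:\nabla^2f-(Lx)^\top\nabla f+\left\{q^*(x,y)+\gamma\frac{(J_{xx}:\nabla_x^2)^{m/2}\phi(x)}{\phi(x)}\right\}f=0.$$
This is a polynomial in $x$ whose coefficients are distributions in $y$, so each coefficient vanishes.

- If $m<\infty$, then $m\ge4$ and the part of degree $m$ is $\gamma(x^\top J_{xx}x)^{m/2}f$. Hence $J=0$.
- The part of degree one then says that $\operatorname{range}L\subset G(f)=\{0\}$. Hence $L=0$.
- The constant part is $\frac12D:\nabla^2f+q^*(0,y)f=0$. Lemma 3(i) and $G(f)=\{0\}$ give $D=0$.

This contradicts $(L,D,J)\ne0$. ∎

### B.5 Proof of Theorem 1

Since $(k,m)\ne(0,\infty)$, $N$ is a positive power of $n$ and $n^{-1/2}=o(r)$. Write $\|\cdot\|_n=\|\cdot\|_{\varrho,1/\delta}$, with $\varrho$ fixed and sufficiently large. For a bounded measurable map $w$, let $Z_i^w=Z_i+n^{-1/2}w(Z_i)$. These vectors are i.i.d. Denote their law by $p^w$ and their empirical measure by $\mu_n^w$.

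*Step 1: expected error.* We claim that there is $a_1>0$, not depending on $w$, such that for $n\ge n_0(w)$,
$$\mathbb E\|T_{B,q}\mu_n^w-p\|_n\ge a_1r\qquad\text{for all }B\in\mathcal B,\ \|q\|\le C_0.\tag{B.8}$$
Write $T=T_{B,q}$. By Jensen's inequality, Lemma 4(ii) and (B.5),
$$\mathbb E\|T\mu_n^w-p\|_n\ge\|Tp^w-p\|_n\ge\|Tp^w-p\|_{\varrho,1}\ge a_0\varepsilon(B)-Cn^{-1/2}\sup|w|.$$
This settles the case $\varepsilon(B)\ge r$, so suppose $\varepsilon(B)<r$. The first inequality above and the triangle inequality give
$$2\,\mathbb E\|T\mu_n^w-p\|_n\ge\mathbb E\|T(\mu_n^w-p^w)\|_n.$$

Partition $\mathbb R^d$ into boxes with sides $b$ in the $x$-coordinates and $h$ in the $y$-coordinates. Each has volume $1/N$. Let $Q_j$ be the boxes that meet $\{|z|\le2\sqrt d\}$. There are at most $CN$ of them, and by Markov's inequality their total $p$-mass is at least $3/4$.

Write $\lambda Q_j$ for the concentric dilate of $Q_j$ by a large constant $\lambda$. Choose $0\le\chi_j\le1$ equal to one on $\lambda Q_j$ and zero outside $2\lambda Q_j$, with Lipschitz constant at most $C/\delta$. The supports have bounded overlap, and they lie in $\{|z|\le\varrho\}$ if $\varrho$ is large. Hence $a\,e^{-q}\sum_j\pm\chi_j$ is an admissible test function for every choice of signs. With $\Psi_j=A_B\chi_j\ge0$, we obtain
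$$\|T(\mu_n^w-p^w)\|_n\ge a\sum_j\left|\int\Psi_j\,d(\mu_n^w-p^w)\right|,\qquad\sum_j\Psi_j\le C.\tag{B.9}$$

Moreover, $\Psi_j\ge a$ on $2Q_j$. To see this, take $z\in2Q_j$ and restrict to the event $|W|\le1$, which has positive probability. For a compactly supported kernel, $\varepsilon(B)<r$ gives $\|H\|\le Cb^2$ and $\|PHP\|\le Ch^2$. For the Gaussian kernel, $b=1$, $\|PB\|\le h^2$ and $z$ is bounded. Thus the argument of the test function, in (B.3) and (B.4) respectively, differs from $z$ by $O(b)$ in $x$ and $O(h)$ in $y$. It therefore lies in $\lambda Q_j$.

By (B.1), $Z_1\in Q_j$ implies $Z_1^w\in2Q_j$ for large $n$. So $\mathbb E\Psi_j^2(Z_1^w)\ge a\,p(Q_j)$.

For a small constant $a'$, the boxes with $p(Q_j)\ge a'/N$ have total mass at least $1/2$. By absolute continuity, the volume of their union is bounded below, so there are at least $aN$ of them. By the second bound in (B.9), at least half of these satisfy $\mathbb E\Psi_j(Z_1^w)\le C/N$. For large $n$, therefore, at least $aN$ indices satisfy
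$$\sigma_j^2=\operatorname{Var}\Psi_j(Z_1^w)\ge a/N.$$

For such an index, let $\zeta_j=n\int\Psi_j\,d(\mu_n^w-p^w)$. Since $n\sigma_j^2\ge ar^{-2}\to\infty$,
$$\mathbb E\zeta_j^4\le3n^2\sigma_j^4+Cn\sigma_j^2\le Cn^2\sigma_j^4.$$
Hölder's inequality gives $\mathbb E|\zeta_j|\ge(\mathbb E\zeta_j^2)^{3/2}(\mathbb E\zeta_j^4)^{-1/2}\ge a\sqrt n\,\sigma_j$. The expectation of the first sum in (B.9) is thus at least $a(N/n)^{1/2}=ar$. This proves (B.8).

*Step 2: all parameters at once.* McDiarmid's (1989) inequality states that a function of $n$ independent variables, which changes by at most $C/n$ when one variable is replaced, falls $t$ below its mean with probability at most $\exp(-2nt^2/C^2)$. By (B.5) it applies here, and
$$\mathbb P\{\|T_{B,q}\mu_n^w-p\|_n\le a_1r/2\}\le e^{-anr^2}=e^{-aN}.$$

The set $\mathcal B\times\{\|q\|\le C_0\}$ has an $n^{-4}$-net whose size is polynomial in $n$. By (B.5), moving to the nearest point of the net changes the seminorm by at most
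$$C\delta^{-1}n^{-2}\int(1+|z|^2)\,d\mu_n^w=o_p(r).$$
A union bound shows that, with probability tending to one,
$$\inf_{B\in\mathcal B,\ \|q\|\le C_0}\|T_{B,q}\mu_n^w-p\|_n\ge a_1r/3.\tag{B.10}$$

*Step 3: ranks.* Let $\hat\mu_n$ be the empirical measure of the points $O\Sigma^{-1/2}\hat S_i$. Fix $\eta>0$ and take the finite set $\mathcal W$ of Lemma 1(ii), expressed in the present coordinates. With probability at least $1-\eta-o(1)$, (B.10) holds for every $w\in\mathcal W$, and one of them satisfies
$$\sup_{B\in\mathcal B,\ \|q\|\le C_0}\|T_{B,q}(\hat\mu_n-\mu_n^w)\|_n\le C\delta^{-1}\eta n^{-1/2}\le C\eta r,$$
by (B.5) and (B.1). Neither $a_1$ nor $C$ depends on $\eta$. Since $\eta$ is arbitrary, with probability tending to one,
$$\inf_{B\in\mathcal B,\ \|q\|\le C_0}\|T_{B,q}\hat\mu_n-p\|_n\ge a_1r/4.$$

By Lemma 1(i), $\hat\mu_n\to p$ weakly in probability. Lemma 4(i) then shows that, with probability tending to one, every pair $(B,q)$ with $\|q\|>C_0$ has error greater than $a_0$. Finally, $\|u\|_n\le\int_{|z|\le\varrho}|u|$. Take $\mathcal I_0$ to be the image of this ball under $z\mapsto\Phi(\Sigma^{1/2}O^\top z)$. ∎

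### B.6 Proof of Theorem 2

*Step 1: the subspace.* The averages $n^{-1}\sum|\hat S_i|^3$ are bounded. Lemma 1(i) and Hölder's inequality thus give $\hat\Sigma-\Sigma=O_p(n^{-1/2})$. With $Y_i=\Sigma^{-1/2}S_i$, it follows that
$$\Big(n^{-1}\sum_i|\hat Y_i-Y_i|^{3/2}\Big)^{2/3}=O_p(n^{-1/2}).$$

Define
$$\hat\beta(\xi)=\frac1n\sum_j(\hat Y_j-\mathrm i\xi)e^{\mathrm i\xi^\top\hat Y_j},\qquad\beta(\xi)=\mathbb E(Y_1-\mathrm i\xi)e^{\mathrm i\xi^\top Y_1}.$$
Gaussian integration and symmetrization of the double sum show that $\hat M=\int\hat\beta\hat\beta^*\phi$. Put $M=\int\beta\beta^*\phi$. Replacing $\hat Y_j$ by $Y_j$ changes the $j$th summand of $\hat\beta$ by at most $|\hat Y_j-Y_j|(1+|\xi||Y_j|+|\xi|^2)$. Hölder's inequality and a variance bound give $\|\hat\beta-\beta\|_{L^2(\phi)}=O_p(n^{-1/2})$. Hence $\hat M-M=O_p(n^{-1/2})$.

If $\pi$ is the density of $Y_1$, then $v^\top\beta$ is the Fourier transform of $v^\top\nabla\pi+(v^\top z)\pi$. By (B.2), $\ker M=G(\pi)$. Standard perturbation bounds for symmetric matrices give $\mathbb P(\hat k=k)\to1$ and $\hat P=O^\top PO+O_p(n^{-1/2})$.

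On the event $\hat k=k$, choose an orthogonal $\hat O=O+O_p(n^{-1/2})$ with $\hat O\hat P\hat O^\top=P$. Set $\hat F=\hat O\hat\Sigma^{-1/2}$ and $\tilde Z_i=\hat F\hat S_i$. Then $n^{-1}\sum|\tilde Z_i-Z_i|=O_p(n^{-1/2})$.

*Step 2: the error in the estimated coordinates.* Let $\tilde\mu_n$ and $\mu_n$ be the empirical measures of the $\tilde Z_i$ and the $Z_i$. In the coordinates $z=\hat Fs$, the estimator is proportional to $\tilde p=e^{q_0}K_{H_0}*\tilde\mu_n$, where
$$H_0=\operatorname{diag}(b^2I_{d-k},h^2I_k),\qquad e^{q_0}=\frac{\phi(x)}{\phi_{(1+b^2)I}(x)}\le2^{d/2}.$$

Since $\nabla K$ is integrable, (B.1) gives
$$\|K_{H_0}*(\tilde\mu_n-\mu_n)\|_1\le C\delta^{-1}n^{-1}\sum_i|\tilde Z_i-Z_i|=O_p(r).$$
Since $K_{H_0}\le CN$,
$$\mathbb E\|K_{H_0}*(\mu_n-p)\|_1\le C(N/n)^{1/2}\int(K_{H_0}*p)^{1/2}\le Cr.$$
The last integral is bounded by the Cauchy–Schwarz inequality, because the moments of $K_{H_0}*p$ of order $d+1$ are bounded.

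For the bias, write $K_{H_0}*p=\mathbb E\,\phi(x-bW_x)f(y-hW_y)$. By Assumption 3, the first order expansion of $f$ has a remainder of order $h^2$ in $L^1$. The linear term vanishes by the symmetry $W_y\mapsto-W_y$. Matching moments gives $\mathbb E\phi(x-bW_x)=\phi_{(1+b^2)I}(x)+O(b^m)$ in $L^1$, with no remainder for the Gaussian kernel. Hence $\|e^{q_0}K_{H_0}*p-p\|_1\le Cr$. Combining the three bounds gives $\|\tilde p-p\|_1=O_p(r)$.

*Step 3: the original coordinates.* On each cube $Q$ of the unit lattice, with center $z_Q$, the Sobolev interpolation inequality gives
$$\int_Q|\nabla p|\le Ct^{-1}\int_Qp+Ct\int_Q\|\nabla^2p\|,\qquad0<t\le1.$$
Take $t=(1+|z_Q|)^{-1}$, multiply by $1+|z_Q|$ and sum over $Q$. This shows that $\int|z||\nabla p|<\infty$. The map $F\mapsto|\det F|\,p(F\,\cdot)$ is therefore locally Lipschitz from the invertible matrices into $L^1$, and
$$\big\||\det\hat F|\,p(\hat F\,\cdot)-g\big\|_1=O_p(n^{-1/2}).$$
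Normalizing a nonnegative estimate at most doubles its $L^1$ distance from a density. The theorem follows. ∎

### B.7 Proof of Proposition 2

Let $\hat\mu_n$ and $\mu_n$ now be the empirical measures of the $\hat S_i$ and the $S_i$. Before normalization,
$$\hat g-g=\frac{\phi_{\hat\Sigma}}{\phi_{\hat\Sigma+H}}\ \phi_H*\{(\hat\mu_n-\mu_n)+(\mu_n-g)+(g-\phi_{\hat\Sigma})\}+(\phi_{\hat\Sigma}-g).$$
The ratio is at most $\det(I+\hat\Sigma^{-1}H)^{1/2}=O_p(1)$. Because $H$ is fixed, each of the four terms is $O_p(n^{-1/2})$ in both $L^1$ and $L^2$. For the first this follows from Lemma 1(i), for the second from the variance bound used in B.6, and for the last two from $\hat\Sigma-\Sigma=O_p(n^{-1/2})$. The normalizing constant is thus $1+O_p(n^{-1/2})$, and $\mathrm{ISE}_w=O_p(n^{-1})$. ∎
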